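# How far must a boosted model look? Optimal propagation for boosted smoothing on graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Boosted trees can be trained on graph data by smoothing their outputs over the edges before the loss is evaluated. For the resulting EBBS algorithm, Chen et al. (2022) bound the optimization error by $O(1/t^2+e^{-ck})$ after $t$ boosting rounds with $k$ propagation steps each. Their bound needs the squared loss and weak learners that span all functions on the nodes. We give an algorithm with error $O(1/T^2)$ and no depth term, for every class of weak learners and every smooth convex loss. Like EBBS it fits $O(T/\Gamma^2)$ weak learners, where $\Gamma$ is the minimal cosine angle, but its output contains only $O(\Gamma^{-2}\log T)$. The total number of propagation steps falls from $O(\Gamma^{-2}\kappa T\log T)$ to $O(T+T\sqrt{\kappa/\omega})$. Here $\kappa$ is the condition number of the smoother, and $\omega\in[1,T]$ measures how well the labels cover the graph. For fully labeled regression the total is $O(T+\sqrt{\kappa T})$, so the depth per round *shrinks* as the accuracy grows. We prove matching lower bounds on both fits and propagation steps for local methods, a class that contains EBBS and its accelerated variants.

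## 1 Introduction

*Node prediction with tabular features* asks for the labels of the rows of a table when those rows are also linked by a graph. Boosted decision trees handle the columns of such a table well (Friedman, 2001), but they ignore the links. Graph smoothing (Zhou et al., 2004) uses the links, but needs a base prediction to work on.

EBBS (Chen et al., 2022) trains the two together. Every boosting round smooths the current ensemble, evaluates a loss, and sends the gradient back through the smoother. This gives the method a single objective and a convergence theorem. It also makes every round pay for an accurate smoothing, and the required depth grows with the target accuracy.

We ask how much propagation is really needed. Our method, *lifted boosted smoothing* (LBS), keeps the smoothed prediction as a separate variable and updates it through a shallow filter. The filter's depth affects the speed of convergence but not the limit. Once the fit on the labeled nodes is good, the slowly varying part of the prediction is nearly correct, and the filter can be made shallower still. Table 1 summarizes the resulting guarantees.

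| Method and setting | Propagation steps for error $\epsilon R^2$ |
|---|---|
| EBBS with momentum; squared loss, spanning learners | $O(\Gamma^{-2}\kappa\,\epsilon^{-1/2}\log(1/\epsilon))$ |
| Accelerated outer loop with an accelerated inner solver | $\widetilde O(\sqrt\kappa\,\epsilon^{-1/2})$ |
| **LBS**; any smooth convex loss | $O(\sqrt\kappa\,\epsilon^{-1/2})$ |
| **LBS**; squared loss, random labels, bounded degree | $O(\sqrt\kappa\,\epsilon^{-1/4}+\epsilon^{-1/2}\log n)$ |
| **LBS**; squared loss, all nodes labeled | $O(\sqrt\kappa\,\epsilon^{-1/4}+\epsilon^{-1/2})$ |

*Table 1: $R$ is the scale of the problem, defined in Theorem 1. The LBS rows hold for every class of weak learners. The third row is optimal for local methods, and so is the last when $\epsilon^{-1/2}$ is at most a constant multiple of $\kappa$ (Theorem 2).*

## 2 Background

Let $L$ be the Laplacian of a graph on $n$ nodes and let $\lambda\ge0$. Put
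$$M=I+\lambda L,\qquad P=M^{-1},\qquad I\preceq M\preceq\kappa I .$$
A model is identified with its matrix of outputs $F\in\mathbb R^{n\times c}$, and such matrices carry the Frobenius norm. The smoothed prediction $PF$ minimizes $\|Z-F\|^2+\lambda\,\mathrm{tr}[Z^\top LZ]$. A *propagation step* is one multiplication by $L$.

The meta-loss $\mathcal D:\mathbb R^{n\times c}\to[0,\infty)$ is convex with a $1$-Lipschitz gradient. We fix a positive semi-definite $n\times n$ matrix $J$, possibly zero, such that
$$B(Z,Z'):=\mathcal D(Z)-\mathcal D(Z')-\langle\nabla\mathcal D(Z'),Z-Z'\rangle\ \ge\ \tfrac12\langle Z-Z',J(Z-Z')\rangle \tag{1}$$
for all $Z,Z'$. For the *squared loss* $\mathcal D(Z)=\frac12\|J(Z-Y)\|^2$, the matrix $J$ is the diagonal mask of the labeled nodes. For cross-entropy we take $J=0$.

### 2.1 Boosting and the Minimal Cosine Angle

Let $\mathcal H\subset\mathbb R^{n\times c}$ be a closed set of weak learners that is stable under scaling. Let $V\neq\{0\}$ be its span and $\Pi$ the orthogonal projector onto $V$. The ideal loss and its optimal value are
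$$\ell(F)=\mathcal D(PF),\qquad \ell^*=\inf_{F\in V}\ell(F).$$
We use the minimal cosine angle of Lu and Mazumder (2020), measured within the span:
$$\Gamma=\min_{0\ne r\in V}\ \max_{0\ne h\in\mathcal H}\cos(h,r).$$
By compactness, $\Gamma>0$ for every class.

A *fit* to a target $r$ returns a minimizer $h$ of $\|r-h\|$ over $\mathcal H$. It satisfies $\|\Pi r-h\|^2\le(1-\Gamma^2)\|\Pi r\|^2$, and our upper bounds use only this inequality. Let $\mathrm{Fit}_\nu(r)\in V$ be the result of $\nu$ rounds of least-squares boosting on $r$, each fitting what the earlier rounds left over. Then
$$\|\Pi r-\mathrm{Fit}_\nu(r)\|^2\le(1-\Gamma^2)^\nu\|\Pi r\|^2. \tag{2}$$

### 2.2 Prior Guarantees for Training Through a Smoother

BGNN (Ivanov and Prokhorenkova, 2021) couples boosting to a graph neural network, without a convergence guarantee. EBBS instead replaces $P$ by $k$ gradient steps $P^{(k)}$ and boosts on $\ell^{(k)}(F)=\mathcal D(P^{(k)}F)$. For the squared loss, with the momentum of Lu et al. (2020), Theorem 1 of Chen et al. (2022) states that
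$$|\ell^{(k)}(F^{(t)})-\ell^*|\le O(1/t^2+e^{-ck}). \tag{3}$$
In their proof the first term carries a factor of order $\Gamma^{-4}$, and the rate constant in the exponent is of order $1/\kappa$. Error $O(1/T^2)$ therefore takes $O(T/\Gamma^2)$ fits and $O(\Gamma^{-2}\kappa T\log T)$ propagation steps. Jiang et al. (2023) give a related analysis for linear base models.

The angle in (3) is a minimum over all of $\mathbb R^n$, so it is positive only if the learners span every function on the nodes. This fails when two nodes have the same features, and it can fail when the trees are too shallow to express some interaction. We do not assume it.

General bilevel methods improve the inner solver. For convex problems with a quadratic lower level, Ji and Liang (2023) nest two accelerated loops, and Chen, Ji and Zhang (2026) show that this is optimal up to logarithms over that class. Here the outer objective is $1$-smooth, so nesting costs $\widetilde O(\sqrt\kappa\,T)$ propagation steps. We improve on this by a polynomial factor by using the curvature (1) of the meta-loss.

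Several of our tools are borrowed.

- Inverses of a shifted elliptic operator are standard preconditioners in PDE-constrained optimization (Schöberl and Zulehner, 2007; Pearson and Wathen, 2012). Mardal et al. (2017) treat limited observations, and Alger et al. (2017) use an augmented Lagrangian. These works bound outer iterations, whereas we count the multiplications inside the solves.
- Chebyshev polynomials serve as preconditioners in Scaman et al. (2017) and Salim et al. (2022).
- Our inner iteration is the error-corrected momentum of Lu et al. (2020), and the decreasing ridge penalty follows Allen-Zhu and Hazan (2016).
- Han et al. (2022) also train graph models with the smoothed prediction as a free variable.

## 3 Integrating Shallow Propagation and Boosting

We first introduce the filter, then the objective that it preconditions, and finally the boosting iteration.

### 3.1 Shifted Propagation Layers

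For $w\ge0$ and $\delta\in(0,1)$, Chebyshev iteration (Saad, 2003, Chapter 12) provides a polynomial $q$ with
$$\max_{x\in[1,\kappa]}|1-(x+w)q(x)|\le\delta,\qquad \deg q\le\tfrac12\sqrt{\tfrac{\kappa+w}{1+w}}\,\ln\tfrac2\delta. \tag{4}$$
Write $Q_{w,\delta}=q(M)$ and $Q_w=Q_{w,1/8}$. Thus $Q_w$ is a crude approximation of $(M+wI)^{-1}$, and a larger shift makes it shallower.

### 3.2 From the Bilevel Loss to a Lifted Objective

We treat $MZ=F$ as a constraint. For a multiplier $U$ and a weight $\eta\in[0,1]$, consider the augmented Lagrangian (Hestenes, 1969)
$$\mathcal E(Z,F)=\mathcal D(Z)+\langle U,F-MZ\rangle+64\|MZ-F\|^2+\tfrac\eta2\|F\|^2. \tag{5}$$
Given a current prediction $Z$, we minimize
$$E(v,G)=\mathcal E(Z+Q_wv,\,G)\qquad\text{over}\qquad W=\mathbb R^{n\times c}\times V. \tag{6}$$
By (4), $\|Q_w\|\le\frac98$ and $\|MQ_w\|\le\frac98$. Hence $E$ is convex and $\Lambda$-smooth with $\Lambda=300\ge\frac{81}{64}+128(\frac{81}{64}+1)+1$, whatever the graph and the shift. With $Z'=Z+Q_wv$ and $e=MZ'-G$, its gradient is
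$$\nabla_vE=Q_w\big(\nabla\mathcal D(Z')+M(128e-U)\big),\qquad \nabla_GE=U-128e+\eta G.$$
This is computed exactly with $2\deg Q_w+2$ propagation steps.

### 3.3 Lifted Boosting

Let $\nu=\lceil\Gamma^{-2}\ln4\rceil$ and $\mathcal C(v,G)=(v,\mathrm{Fit}_\nu(G))$. Starting from $x_0=u_0\in W$ and $\zeta_0=0$, iterate
$$\begin{aligned}
y_j&=\tfrac{j}{j+2}x_j+\tfrac2{j+2}u_j, & x_{j+1}&=y_j-\tfrac1\Lambda\mathcal C(\nabla E(y_j)),\\
r_j&=\zeta_j-\tfrac{j+1}{8\Lambda}\nabla E(y_j), & u_{j+1}&=u_j+\mathcal C(r_j),\qquad \zeta_{j+1}=r_j-\mathcal C(r_j).
\end{aligned}\tag{7}$$
The variable $\zeta_j$ carries forward whatever the weak learners failed to fit.

> **Algorithm 1: Lifted Boosted Smoothing (LBS)**
>
> **Stage$(\tau,w,\eta)$**, acting on the state $(Z,F,U)$:
> 1. Run $\lceil1600\tau\rceil$ iterations of (7) on (6) from $x_0=(0,F)$, and call the last $x$-iterate $(v,G)$.
> 2. Set $Z\leftarrow Z+Q_wv$ and $F\leftarrow G$.
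> 3. Set $U\leftarrow U+Q_0(\nabla\mathcal D(Z)-MU)$.
>
> **Input:** a power of two $T\ge2$ and a number $\omega\in[1,T]$.
>
> Initialize $Z=F=U=0$. For $\tau=2,4,\dots,T$, run Stage$(\tau,\ \omega\tau/T,\ \tau^{-2})$.
>
> **Output:** the ensemble $\widehat F=\mathrm{Fit}_t(F)$ with $t=\lceil2\Gamma^{-2}\ln T\rceil$, and its smoothed prediction $\widehat Z=Q_{0,T^{-2}}\widehat F$.

The multiplier $U$ tracks the ideal loss gradient $P\nabla\mathcal D(Z)$. It is refreshed only $\log_2T$ times. Since the last step refits $F$, the learners fitted during the stages need not be stored.

## 4 Convergence Analysis of LBS

The analysis must control the constraint violation $MZ-F$, the error in the multiplier, and the error of the weak learners. It must also determine how large the shift can be. The following quantity answers that question.

**Definition 1.** A number $\omega\in[1,T]$ is *admissible for $T$* if $M^2+T^2J\succeq\omega^2I$.

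The value $\omega=1$ is always admissible. A large value says that every signal either varies quickly over the graph or is visible on the labeled nodes. For the squared loss this depends only on the graph, on $\lambda$, and on which nodes are labeled.

**Theorem 1.** *Let $\mathcal H$ and $\mathcal D$ be as in Section 2, and let $\omega$ be admissible for $T$. Algorithm 1 uses*
$$O(T/\Gamma^2)\ \text{ fits}\qquad\text{and}\qquad O\big(T+T\sqrt{\kappa/\omega}\big)\ \text{ propagation steps in total},$$
*with absolute constants. It returns a sum $\widehat F$ of $\lceil2\Gamma^{-2}\ln T\rceil$ weak learners such that*
$$\ell(\widehat F)-\ell^*\ \le\ 34\min_{F\in V}\Big\{\ell(F)-\ell^*+\frac{\|F\|^2}{2T^2}\Big\}+\frac{2\mathcal D(0)}{T^3}. \tag{8}$$
*If $\ell^*$ is attained at $F^*\in V$ and $R^2=\|F^*\|^2+\mathcal D(0)$, then*
$$\ell(\widehat F)-\ell^*\le\frac{17R^2}{T^2}\qquad\text{and}\qquad|\mathcal D(\widehat Z)-\ell^*|\le\frac{50R^2}{T^2}. \tag{9}$$

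All proofs are in the supplementary.

**Remark 1.** The second bound in (9) is the analogue of (3) for the prediction actually returned, and it has no depth term. The number of fits has the same order as for EBBS. Even with $\omega=1$, the propagation count is smaller by a factor of order $\Gamma^{-2}\sqrt\kappa\log T$. In terms of the size $t$ of the returned ensemble, the error is $O(R^2e^{-\Gamma^2t})$.

**Remark 2.** Chen et al. (2022, Remark 2) suggest that their result extends to other convex losses, perhaps at a slower rate. Theorem 1 gives such an extension for LBS at the same rate. Bound (8) also covers cross-entropy on separable data, where no minimizer exists. The proof uses only $I\preceq M\preceq\kappa I$, so $L$ may be replaced by any positive semi-definite matrix, as in kernelized EBBS.

The largest gains occur when the labels are spread over the graph.

**Corollary 1.** *Consider the squared loss.*

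*(a) If every node is labeled, then $\omega=T$ is admissible and the propagation count is $O(T+\sqrt{\kappa T})$. Equivalently, $N$ propagation steps give error $O\big(R^2(\kappa^2/N^4+1/N^2)\big)$.*

*(b) Let the graph be connected and unweighted with maximum degree $\Delta$, and take $\kappa=1+2\lambda\Delta$. Label each node independently with probability $\pi$. Let $\delta\in(0,\frac12]$ and $n\ge8\pi^{-1}\ln(n/\delta)$. With probability at least $1-\delta$, for every $T$ there is an explicit admissible $\omega$ for which the propagation count is*
$$O\big(\pi^{-1/4}\sqrt{\kappa T}+(\Delta/\pi)^{3/2}\,T\log(n/\delta)\big).$$

For example, when $T\approx\kappa$, part (a) uses $O(\kappa)$ steps. The nested scheme uses $\widetilde O(\kappa^{3/2})$, and (3) requires $\widetilde O(\Gamma^{-2}\kappa^2)$. Repeating a single stage also gives linear rates.

**Corollary 2.** *In each case below, let $F^\circ$ minimize the stated objective over $V$. After $s$ stages started from zero, $F$ is within $2\cdot8^{-s}(\|F^\circ\|^2+\mathcal D(0))$ of the optimal value.*

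*(a) For $\ell(F)+\frac\varepsilon2\|F\|^2$ with $0<\varepsilon\le1$, let $\omega$ be admissible for $\tau=\varepsilon^{-1/2}$ and use Stage$(\tau,\omega,\varepsilon)$. A stage costs $O(\tau/\Gamma^2)$ fits and $O(\tau+\tau\sqrt{\kappa/\omega})$ propagation steps.*

*(b) For $\ell$ itself, with the squared loss and every node labeled, use Stage$(\kappa,\kappa,0)$. A stage costs $O(\kappa/\Gamma^2)$ fits and $O(\kappa)$ propagation steps.*

Finally, under the exact hypotheses of (3), both of its terms can be replaced by one exponential. This observation is elementary. Part (a) is the usual gradient-domination argument (Karimi et al., 2016; Freund et al., 2017).

**Proposition 1.** *Consider the squared loss with $V=\mathbb R^{n\times c}$. Then $\ell^*=0$, and:*

*(a) EBBS without momentum, with line search and inner step size $1/\|M\|$, satisfies $\ell^{(k)}(F^{(t)})\le(1-\Gamma^2/\kappa^2)^t\,\mathcal D(0)$ for every $k\ge0$.*

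*(b) The ensemble $F=\mathrm{Fit}_t(MJY)$ is trained with one propagation step and satisfies $\ell(F)\le\kappa^2(1-\Gamma^2)^t\,\mathcal D(0)$.*

Propagation is therefore a real obstacle to training only when the learners do not span. The next section shows that Theorem 1 is sharp once such classes are allowed.

## 5 Lower Bounds

**Setup.** We use the squared loss with $c=1$. A *local method* maintains a pool of vectors, initially $\{JY\}$. Each operation adds one of the following to the pool:

1. a sum $\sum_iD_iz_i$, where the $z_i$ are in the pool and the $D_i$ are arbitrary diagonal matrices;
2. a vector $Lz$ with $z$ in the pool, which is a propagation step;
3. the least-squares fit to a vector in the pool.

The output must lie in the span of the fitted learners. Operations of the first kind are free, and their coefficients may depend on the whole instance. The class contains LBS and EBBS, with any momentum, line search, polynomial filter or Jacobi preconditioner.

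**Results.** Both counts in Theorem 1 are necessary, on the same instance.

**Theorem 2.** *Let $T\ge2$ and $\Gamma^{-2}\ge1$ be integers. Let $\omega\in[1,T/4]$ or $\omega=T$, and let $\kappa\ge10^4\omega$. There is an instance with the following properties.*

- *The graph is unweighted with maximum degree $3$, and $M\preceq\kappa I$.*
- *The weak learners are regression trees with minimal cosine angle $\Gamma$.*
- *The number $\omega$ is admissible for $T$. If $\omega=T$, every node is labeled.*
- *Every local method that uses at most $T/(2\Gamma^2)$ fits, or at most $\frac1{100}T\sqrt{\kappa/\omega}$ propagation steps, returns an $F$ with*
$$\ell(F)-\ell^*\ge\frac{R^2}{600\,T^2}.$$

A number admissible for $T$ remains admissible for larger $T$, so Theorems 1 and 2 match up to absolute constants. In particular, the worst-case propagation cost of error $\epsilon R^2$ is $\Theta(\sqrt\kappa\,\epsilon^{-1/2})$ for general label sets. It is $\Theta(\sqrt\kappa\,\epsilon^{-1/4})$ for fully labeled graphs when $\epsilon^{-1/2}$ is at most a constant multiple of $\kappa$.

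The instance stretches the chain of Nesterov (2004) over a graph, as in the lower bounds of Scaman et al. (2017) and Yarmoshik et al. (2024). Here consecutive links are joined by shared feature values. A reflection symmetry makes the smoothed loss an exact chain.

## 6 Discussion

Boosting through a graph smoother does not require an accurate smoothing in every round. The necessary propagation is governed by how well the labels cover the graph, and Theorems 1 and 2 determine it up to constants for local methods.

These results concern training loss, and we report no experiments. The constants in Algorithm 1 were chosen to keep the proof short. The algorithm needs an upper bound $\kappa$, a lower bound on $\Gamma$, and an admissible $\omega$. Theorem 2 does not cover methods that rebuild the graph, such as multigrid or sparsification-based solvers. The nonconvex edge penalties used for heterophily also remain open.

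# Supplementary Materials

## A Technical Details Regarding Convergence

Every nonnegative $1$-smooth function $\varphi$ on a Euclidean space satisfies
$$\|\nabla\varphi(x)\|^2\le2\varphi(x),\qquad \varphi(x+h)\le2\varphi(x)+\|h\|^2. \tag{10}$$
The first inequality follows by taking a unit gradient step. The second follows from the first and smoothness. We apply (10) to $\mathcal D$, to $B(\cdot,Z')$, and to $\ell-\ell^*$ restricted to $V$.

The first lemma is the argument of Lu et al. (2020), carried out on a subspace.

**Lemma 1.** *For every $x\in W$ and $K\ge1$, iteration (7) satisfies $E(x_K)-E(x)\le8\Lambda\|x_0-x\|^2/K^2$.*

*Proof.* Let $\Pi_W$ be the projector onto $W$. By (2), $\mathcal C$ takes values in $W$ and $\|\mathcal C(r)-\Pi_Wr\|\le\frac12\|\Pi_Wr\|$. Hence $x_j,y_j,u_j\in W$. Put
$$a_j=\tfrac{j}{8\Lambda},\quad A_j=\tfrac{j(j+1)}{16\Lambda},\quad g_j=\Pi_W\nabla E(y_j),\quad b_j=a_{j+1}\|g_j\|,\quad d_j=\Pi_W\zeta_j,\quad \hat u_j=u_j+d_j.$$
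Then $\hat u_{j+1}=\hat u_j-a_{j+1}g_j$ and $\|d_{j+1}\|\le\frac12(\|d_j\|+b_j)$. Since $d_0=0$, the triangle inequality in $\ell_2$ gives $\sum_{j<K}\|d_j\|^2\le\sum_{j<K}b_j^2$. By Cauchy–Schwarz,
$$\sum_{j<K}b_j\|d_j\|\le\sum_{j<K}b_j^2. \tag{11}$$

Let $h_j=\mathcal C(\nabla E(y_j))$. Smoothness gives
$$E(x_{j+1})\le E(y_j)-\frac{\|g_j\|^2-\|g_j-h_j\|^2}{2\Lambda}\le E(y_j)-\frac{3\|g_j\|^2}{8\Lambda}.$$
As $A_{j+1}\ge4\Lambda a_{j+1}^2$, it follows that $A_{j+1}E(x_{j+1})\le A_{j+1}E(y_j)-\frac32b_j^2$.

Next, $A_{j+1}=A_j+a_{j+1}$ and $A_{j+1}y_j=A_jx_j+a_{j+1}u_j$. Convexity therefore gives
$$\begin{aligned}A_{j+1}E(y_j)-A_jE(x_j)-a_{j+1}E(x)&\le a_{j+1}\langle g_j,u_j-x\rangle\\&\le\tfrac12\|\hat u_j-x\|^2-\tfrac12\|\hat u_{j+1}-x\|^2+\tfrac12b_j^2+b_j\|d_j\|.\end{aligned}$$
Add the two estimates, sum over $j<K$, and use (11). This yields $A_K(E(x_K)-E(x))\le\frac12\|x_0-x\|^2$. ∎

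We now define the potential for the stages. Fix $\varepsilon\ge0$ and put
$$G_\varepsilon(F)=\ell(F)-\ell^*+\tfrac\varepsilon2\|F\|^2.$$
Let $F^\circ$ minimize $G_\varepsilon$ over $V$. It exists if $\varepsilon>0$, and always for the squared loss. Put $Z^\circ=PF^\circ$ and $U^\circ=P\nabla\mathcal D(Z^\circ)$. Optimality means that
$$\langle U^\circ+\varepsilon F^\circ,H\rangle=0\qquad\text{for all }H\in V. \tag{12}$$
Define
$$\Phi_\eta=B(Z,Z^\circ)+\|MZ-F\|^2+\tfrac\eta4\|F-F^\circ\|^2,\qquad \Psi_\eta=\Phi_\eta+\tfrac16\|U-U^\circ\|^2.$$

**Lemma 2.** *If $F\in V$ and $\eta\ge\varepsilon$, then $G_\varepsilon(F)-G_\varepsilon(F^\circ)\le2\Psi_\eta$. At the zero state, $\Psi_\eta\le\frac34\|F^\circ\|^2+\frac13\mathcal D(0)$ for every $\eta\le1$.*

*Proof.* By (12), $G_\varepsilon(F)-G_\varepsilon(F^\circ)=B(PF,Z^\circ)+\frac\varepsilon2\|F-F^\circ\|^2$. By (10) and $\|P\|\le1$, we have $B(PF,Z^\circ)\le2B(Z,Z^\circ)+\|MZ-F\|^2$. This proves the first claim.

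For the second, $B(0,Z^\circ)\le\frac12\|F^\circ\|^2$. Also $\|U^\circ\|^2\le2\mathcal D(Z^\circ)\le2\mathcal D(0)$, by (10) and $G_\varepsilon(F^\circ)\le G_\varepsilon(0)$. ∎

The next lemma is the main step. It shows that a stage contracts the potential whenever the shift is compatible with the labels.

**Lemma 3.** *Let $\tau\ge1$ and $w\ge0$ satisfy $M^2+\tau^2J\succeq w^2I$, and let $F\in V$. Assume one of the following:*

*(i) $0<\varepsilon\le\eta=\tau^{-2}$;*

*(ii) the loss is squared, $J=I$, $\varepsilon=\eta=0$ and $\tau=\kappa$.*

*Mark values after Stage$(\tau,w,\eta)$ by a superscript $+$. Then $F^+\in V$ and*
$$\Psi_\eta^+\le\tfrac18\Psi_\eta+2(\eta-\varepsilon)\|F^\circ\|^2.$$

*Proof.* Write $e=MZ-F$, $\mu=\|U-U^\circ\|^2$ and $\xi=(\eta-\varepsilon)\|F^\circ\|^2$. The iterates of (7) lie in $W$, so $F^+\in V$.

*Step 1: the optimum is close in the shifted coordinates.* By (4), $Q_w$ is invertible. The pair $(Z^\circ,F^\circ)$ corresponds in (6) to $x^\circ=(Q_w^{-1}(Z^\circ-Z),F^\circ)\in W$. The hypothesis on $w$ and (1) give
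$$w^2\|Z-Z^\circ\|^2\le\|M(Z-Z^\circ)\|^2+2\tau^2B(Z,Z^\circ).$$
Using (4) again,
$$\|Q_w^{-1}(Z-Z^\circ)\|^2\le\tfrac{64}{49}\|(M+wI)(Z-Z^\circ)\|^2\le6\|M(Z-Z^\circ)\|^2+6\tau^2B(Z,Z^\circ).$$
Since $M(Z-Z^\circ)=e+F-F^\circ$, we obtain
$$\|x_0-x^\circ\|^2\le6\tau^2B(Z,Z^\circ)+12\|e\|^2+13\|F-F^\circ\|^2.$$
In case (i) this is at most $52\tau^2\Phi_\eta$. In case (ii), (1) gives $\|F-F^\circ\|^2\le2\|e\|^2+4\kappa^2B(Z,Z^\circ)$, so it is at most $58\tau^2\Phi_\eta$. In both cases Lemma 1 yields
$$\mathcal E(Z^+,F^+)-\mathcal E(Z^\circ,F^\circ)\le\frac{8\cdot300\cdot58}{1600^2}\,\Phi_\eta\le\tfrac1{16}\Phi_\eta. \tag{13}$$
Here and below $\mathcal E$ uses the old multiplier $U$.

*Step 2: the lifted objective controls the potential.* By $\nabla\mathcal D(Z^\circ)=MU^\circ$ and (12),
$$\mathcal D(Z^+)-\mathcal D(Z^\circ)=B(Z^+,Z^\circ)+\langle U^\circ,e^+\rangle-\varepsilon\langle F^\circ,F^+-F^\circ\rangle.$$
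The left side of (13) therefore equals
$$B(Z^+,Z^\circ)+\langle U^\circ-U,e^+\rangle+64\|e^+\|^2+\tfrac\eta2\|F^+-F^\circ\|^2+(\eta-\varepsilon)\langle F^\circ,F^+-F^\circ\rangle.$$
By Young's inequality, the second term is at least $-32\|e^+\|^2-\mu/128$. The last term is at least $-\xi-\frac\eta4\|F^+-F^\circ\|^2$. Thus
$$\Phi_\eta^+\le\tfrac1{16}\Phi_\eta+\tfrac1{128}\mu+\xi. \tag{14}$$

*Step 3: the multiplier improves.* The update of $U$ gives
$$U^+-U^\circ=(I-Q_0M)(U-U^\circ)+Q_0\big(\nabla\mathcal D(Z^+)-\nabla\mathcal D(Z^\circ)\big).$$
We have $\|I-Q_0M\|\le\frac18$ and $\|Q_0\|\le\frac98$. By (10), the squared norm of the gradient difference is at most $2B(Z^+,Z^\circ)$. Hence $\mu^+\le\frac1{32}\mu+6\Phi_\eta^+$. Combining this with (14),
$$\Psi_\eta^+\le2\Phi_\eta^++\tfrac1{192}\mu\le\tfrac18\Phi_\eta+\tfrac1{48}\mu+2\xi=\tfrac18\Psi_\eta+2\xi.\qquad∎$$

**Proof of Theorem 1.** Let $T=2^S$ and $\varepsilon=T^{-2}$. Stage $s$ has $\tau_s=2^s$, $\eta_s=4^{-s}$ and $w_s=\omega\tau_s/T$. Lemma 3(i) applies to it, because
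$$M^2+\tau_s^2J\succeq(\tau_s/T)^2(M^2+T^2J)\succeq w_s^2I.$$
Let $\psi_s$ be the value of $\Psi_{\eta_s}$ after $s$ stages, for $0\le s\le S$. Since $\Psi_\eta$ is nondecreasing in $\eta$,
$$4^s\psi_s\le\tfrac12\,4^{s-1}\psi_{s-1}+2\|F^\circ\|^2.$$
Iterating and using Lemma 2 gives
$$T^2\psi_S\le\frac{\psi_0}T+4\Big(1-\frac1T\Big)\|F^\circ\|^2\le4\|F^\circ\|^2+\frac{\mathcal D(0)}{3T}.$$
Also $\varepsilon\|F^\circ\|^2\le2G_\varepsilon(F^\circ)$. By Lemma 2, the final $F$ satisfies
$$G_\varepsilon(F)\le G_\varepsilon(F^\circ)+2\psi_S\le17\,G_\varepsilon(F^\circ)+\mathcal D(0)/T^3. \tag{15}$$
By (2), $\|\widehat F-F\|\le\|F\|/T$. Applying (10) on $V$ gives $\ell(\widehat F)-\ell^*\le2G_\varepsilon(F)$, which proves (8).

Now suppose that $F^*$ exists. Taking $F^*$ as the competitor in (8) gives the first bound of (9). From (15), $\|F\|^2\le2T^2G_\varepsilon(F)\le17R^2$, so $\|\widehat F\|\le7R$. By (4), $\|\widehat Z-P\widehat F\|\le7R/T^2$. By (10),
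$$\|\nabla\mathcal D(P\widehat F)\|^2\le2\ell(\widehat F)\le2\big(\mathcal D(0)+\tfrac{17}4R^2\big)\le10.5R^2.$$
Smoothness then gives
$$|\mathcal D(\widehat Z)-\ell(\widehat F)|\le\frac{23R^2}{T^2}+\frac{49R^2}{2T^4}\le\frac{30R^2}{T^2},$$
and the second bound of (9) follows.

It remains to count operations. Stage $s$ makes $O(\tau_s)$ iterations, each with $2\nu$ fits and $O(1+\sqrt{\kappa/w_s})$ propagation steps. Its multiplier update takes $O(\sqrt\kappa)$ further steps. The stage therefore costs $O(\tau_s/\Gamma^2)$ fits and
$$O\big(\tau_s+\sqrt{\kappa T\tau_s/\omega}\big)$$
propagation steps. These bounds grow geometrically in $s$, so they sum to the stated totals. The output takes $O(\Gamma^{-2}\log T)$ fits and $O(\sqrt\kappa\log T)$ steps. The latter is $O(T\sqrt{\kappa/\omega})$ because $\omega\le T$. ∎

For Corollary 1 and Theorem 2 we need a geometric test for admissibility.

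**Lemma 4.** *Consider the squared loss on an unweighted graph. Suppose that the nodes are partitioned into connected clusters of at most $b$ nodes, and that a fraction at least $\pi$ of each cluster is labeled. Then $M^2+T^2J\succeq\omega^2I$ whenever*
$$0\le\omega\le\min\{\sqrt\pi\,T/2,\ \pi\lambda/(3b^2)\}.$$

*Proof.* On a connected graph with at most $b$ nodes, a unit vector $z$ of mean zero has an entry of size at least $b^{-1/2}$ and an entry of the opposite sign. Cauchy–Schwarz along a path between them gives
$$z^\top Lz\ge b^{-2}. \tag{16}$$

Now write any $z\in\mathbb R^n$ as $\bar z+z_\perp$, where $\bar z$ is its average on each cluster. Applying (16) within each cluster gives
$$\|z_\perp\|^2\le b^2z^\top Lz\le b^2\|z\|\,\|Mz\|/\lambda.$$
Also $\pi\|\bar z\|^2\le\|J\bar z\|^2\le2\|Jz\|^2+2\|z_\perp\|^2$. Hence
$$\|z\|^2\le\frac2\pi\|Jz\|^2+\frac{3b^2}{\pi\lambda}\|z\|\,\|Mz\|.$$
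By Young's inequality, $\|z\|^2\le\frac4\pi\|Jz\|^2+\big(\frac{3b^2}{\pi\lambda}\big)^2\|Mz\|^2$. Multiplying by $\omega^2$ proves the claim. For $\lambda=0$ the claim is trivial. ∎

**Proof of Corollary 1.** Part (a) is immediate from $J=I$.

For (b), let $r=\lceil8\pi^{-1}\ln(n/\delta)\rceil\le n$ and root a spanning tree. While at least $r$ nodes remain, remove a smallest set that consists of a node and its remaining descendants and has at least $r$ nodes. Each such set has at most $1+\Delta(r-1)$ nodes. Merge any leftover nodes into the last set removed. This gives connected clusters with sizes between $r$ and $b=(\Delta+1)r$.

By a Chernoff bound, a given cluster has a labeled fraction below $\pi/2$ with probability at most $e^{-\pi r/8}\le\delta/n$. So with probability at least $1-\delta$, Lemma 4 applies with $\pi/2$. It shows that
$$\omega=\max\Big\{1,\ \min\Big\{\sqrt{\pi/8}\,T,\ \frac{\pi\lambda}{6b^2}\Big\}\Big\}$$
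is admissible. For this value,
$$\frac\kappa\omega\le\frac{\kappa}{\sqrt{\pi/8}\,T}+1+\frac{12\Delta b^2}\pi .$$
Substituting into Theorem 1 gives the result. ∎

**Proof of Corollary 2.** In both cases $\eta=\varepsilon$, so Lemma 3 gives $\Psi_\eta^+\le\Psi_\eta/8$. Lemma 2 converts this into the stated error bound. The cost of a stage is counted as in Theorem 1. ∎

**Proof of Proposition 1.** The matrix $MJY$ lies in $V$ and has zero loss, so $\ell^*=0$. Moreover, $\ell(F)\le\frac12\|F-MJY\|^2$ and $\frac12\|MJY\|^2\le\kappa^2\mathcal D(0)$. Part (b) now follows from (2).

For (a), EBBS starts its inner iteration at $F$. On an eigenvector of $M$ with eigenvalue $x$, the matrix $P^{(k)}$ therefore acts as
$$x^{-1}+(1-x/\|M\|)^k(1-x^{-1})\in[1/\kappa,1].$$
So $\ell^{(k)}$ is $1$-smooth, and its gradient $g=P^{(k)}J(P^{(k)}F-Y)$ satisfies $\|g\|^2\ge2\ell^{(k)}(F)/\kappa^2$. Subtracting the fit $h$ of $g$ lowers the loss by at least
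$$\tfrac12\big(\|g\|^2-\|g-h\|^2\big)\ge\tfrac{\Gamma^2}2\|g\|^2\ge\tfrac{\Gamma^2}{\kappa^2}\,\ell^{(k)}(F).$$
Line search does at least as well. ∎

## B Technical Details Regarding the Lower Bound

**Proof of Theorem 2.** Put $p=\Gamma^{-2}$, $m=\lfloor\sqrt{\kappa/\omega}/100\rfloor\ge1$ and $\lambda=(\kappa-1)/6$.

*The graph.* A *spider* is a center with three paths of $2m$ nodes attached, called the left, right and middle legs. The graph is a disjoint union of $p$ *chains*, each consisting of $T$ disjoint spiders numbered $1,\dots,T$. Its maximum degree is $3$, so $\|L\|\le6$ and $M\preceq\kappa I$.

A spider has $6m+1\le7m$ nodes, and
$$\frac{\lambda}{(7m)^2}\ge32\omega. \tag{17}$$
By (16), $\|Pz\|\le\|z\|/(32\omega)$ for every vector $z$ of mean zero on a spider.

If $\omega=T$, label every node, so that $\omega$ is admissible. Otherwise, label the centers and the middle legs. Then $\omega\le T/4$ is admissible by (17) and Lemma 4, with the spiders as clusters and $\pi=1/3$.

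*The weak learners.* In each chain, *cell* $j$ consists of the outer $m$ nodes of the right leg of spider $j$, together with the outer $m$ nodes of the left leg of spider $j+1$ if $j<T$. A node in a cell has its chain number and cell number as features. All other nodes have features $(0,0)$.

Let $V_i$ be the space of vectors that are constant on each cell of chain $i$ and vanish elsewhere. Let $\mathcal H=\bigcup_iV_i$. Its elements are regression trees on the two features. The $p$ subspaces are mutually orthogonal, so the minimal cosine angle is $p^{-1/2}=\Gamma$. A fit is the orthogonal projection onto one $V_i$, which averages the target over each cell of that chain.

*The loss.* On a spider, let $\sigma_+$ and $\sigma_-$ be the sum and the difference of the indicators of the outer halves of the right and left legs. Set $Y=\frac12P\sigma_+$ on the first spider of each chain, and $Y=0$ elsewhere. Put $\alpha_\pm=\|JP\sigma_\pm\|$.

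The reflection that exchanges the left and right legs commutes with $P$ and $J$. It fixes $\sigma_+$ and negates $\sigma_-$, so $JP\sigma_+\perp JP\sigma_-$. Let $F\in V$ take the value $f_j$ on cell $j$ of a chain, and set $f_0=0$. That chain contributes
$$\frac18\sum_{j=1}^T\Big[\alpha_+^2\rho_j^2+\alpha_-^2(f_j-f_{j-1})^2\Big],\qquad \rho_j=f_{j-1}+f_j-\mathbf 1_{j=1}, \tag{18}$$
to $\ell(F)$. The residuals telescope:
$$\sum_{i\le j}(-1)^i\rho_i=1+(-1)^jf_j. \tag{19}$$

We next estimate $\alpha_\pm$. The vector $\sigma_+$ has norm $\sqrt{2m}$ and mean at least $2/7$. The matrix $P$ fixes constants, and at least $2m$ nodes of the spider are labeled. Therefore
$$\tfrac14\sqrt{2m}\le\big(\tfrac27-\tfrac1{32}\big)\sqrt{2m}\le\alpha_+\le\sqrt{2m}.$$
If only the center and middle leg are labeled, then $\alpha_-=0$, since $P\sigma_-$ vanishes on every node fixed by the reflection. If all nodes are labeled, then $\omega=T$ and $\alpha_-\le\sqrt{2m}/(32T)$. In both cases $\alpha_-\le\alpha_+/(8T)$.

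*The optimum.* The choice $f_j=(-1)^{j-1}$ makes every $\rho_j$ zero. So the minimum of (18) is at most
$$\frac{\alpha_-^2T}2\le\frac{\alpha_+^2}{128T}.$$
At the minimizer we therefore have $\sum_j\rho_j^2\le1/(16T)$, and (19) gives $|f_j|\le5/4$. Consequently
$$R^2\le p\Big(2mT\cdot\tfrac{25}{16}+\tfrac{\alpha_+^2}8\Big)\le4pmT.$$

Call a chain *unfinished* if $f_T=0$. On such a chain, (19) and Cauchy–Schwarz give $\sum_j\rho_j^2\ge1/T$. Its contribution (18) then exceeds the minimum by at least
$$\frac{\alpha_+^2}{8T}-\frac{\alpha_+^2}{128T}\ge\frac{m}{69T}.$$
If at least half of the chains are unfinished, then
$$\ell(F)-\ell^*\ge\frac{pm}{138T}\ge\frac{R^2}{600T^2}.$$
It remains to show that either budget leaves at least half of the chains unfinished.

*Few fits.* Let $t_i$ be the number of fits so far that returned a nonzero element of $V_i$. We claim that, in chain $i$, every vector in the pool vanishes on the spiders numbered above $t_i+1$, and every fitted learner vanishes on the cells numbered above $t_i$.

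This holds initially. Node-wise operations and propagation preserve it, since the spiders are separate components. A new fit in $V_i$ vanishes on the cells above $t_i+1$, hence on the spiders above $t_i+2$, and it raises $t_i$ by one if it is nonzero. This proves the claim.

With at most $pT/2$ fits, at least $p/2$ chains have $t_i<T$. These chains are unfinished.

*Few propagation steps.* Define the *depth* of a node as the least number of edges needed to reach it from the first spider of its chain, where moves within a cell are free. Depth is constant on each cell, and cell $j$ has depth $(j-1)(2m+2)$.

The initial pool is supported at depth zero. Node-wise operations and fits do not increase the largest depth in the support of the pool, and a propagation step increases it by at most one. Since
$$(T-1)(2m+2)\ge T(m+1)>\tfrac1{100}T\sqrt{\kappa/\omega},$$
no fitted learner reaches cell $T$ within the budget. Every chain is then unfinished. ∎
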